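\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{appxlem}{Lemma}[section]
\newtheorem*{BY}{Theorem (Bai and Yin, 1993)}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ML}{\hat\beta_{ML}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\trace}{trace}

\title{James--Stein prediction out-of-sample:\\ A short proof of the $1/9$ threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huber and Leeb (2013, arXiv:1209.0899) showed that, conditional on a typical
design, the worst-case out-of-sample prediction error of the James--Stein
estimator asymptotically exceeds that of maximum likelihood exactly when the
limit of $p/n$ is larger than $1/9$, although no such excess occurs at a
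parameter chosen in advance. We give a short proof of this theorem, and of the
two risk approximations behind it, in their full generality. The proof rests
on a finite-sample comparison with linear shrinkage whose error bound does not
depend on the regression parameter. It needs no exact formula for the
James--Stein risk, no uniform integrability argument, and no Marchenko--Pastur
law.
\end{abstract}

\noindent{\bf AMS subject classifications:} 62M20, 62J07

\section{Introduction}

The James--Stein estimator improves on maximum likelihood when a regression
function is estimated at the observed design points. \citet{HL} found that this
advantage can be lost at a new, random design point, and they determined how
many regressors it takes for that to happen. We show that their results can be
read off from the bias and variance of a linear estimator.

The model is
\begin{equation}\label{model}
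Y = X\beta+u,\qquad u\sim N(0,I_n),
\end{equation}
with $\beta\in\R^p$ and an $n\times p$ design matrix $X$ of rank $p\ge3$. A new
vector of regressors $x_0$, independent of the training data, has mean zero and
positive definite covariance matrix $\Sigma$. Predicting $x_0'\beta$ by
$x_0'\tilde\beta$ incurs the mean squared error
\[
\rho(\tilde\beta,\beta,X)
=\E\big[(\tilde\beta-\beta)'\Sigma(\tilde\beta-\beta)\big],
\]
in which $X$ is held fixed. (Huber and Leeb call this quantity $\rho_2$.) The
estimators to be compared are
\[
\ML=(X'X)^{-1}X'Y
\qquad\text{and}\qquad
\hat\beta(c)=\Big(1-\frac{cp}{\|X\ML\|^2}\Big)\ML,\quad c\ge0.
\]
The choice $c=(p-2)/p$ gives the James--Stein estimator.

The main result of \citet{HL} is Theorem~\ref{t4} below, which they deduce from
Theorems~\ref{t2} and~\ref{t3}; our numbering agrees with their arXiv version.
They compute the risk of $\hat\beta(c)$ exactly and then approximate each term
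of the formula. We approximate the estimator instead, replacing $\|X\ML\|^2$ by
its expectation. The triangle inequality in $L^2$ then controls the risk for
all $\beta$ at once, and the threshold comes from the sign of a linear function
on $[0,1]$.

The ingredients have earlier sources. The view of James--Stein shrinkage as an
imitation of linear shrinkage goes back to \citet{Stein}; see also the
introduction of \citet{Tan}. \citet{Dicker} computes the unconditional
out-of-sample risk of linear shrinkage for Gaussian designs by a bias--variance
decomposition. The inverse moment bound \eqref{CH} is due to \citet{CH}; we
include a proof. Writing the trace of an inverse Gram matrix in terms of
distances from each column to the span of the others is the negative second
moment identity of \citet{TV}. The one substantial result that we quote is the
limit of the smallest eigenvalue of a sample covariance matrix \citep{BY},
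which Huber and Leeb quote as well. Later work by \citet{LS} and \citet{SL}
studies shrinkage predictors conditional on both $X$ and $Y$, for model
selection and prediction intervals. We know of no earlier proof of the three
theorems other than the original one.

Section~\ref{s2} states the finite-sample comparison and Section~\ref{s3} the
limit theorems. Section~\ref{s4} compares the two proofs. All proofs are given
in the appendices.

\section{Explicit finite-sample bounds}\label{s2}

Put $V=X\Sigma^{-1/2}$, where the square root is symmetric, and let $\lambda>0$
be the smallest eigenvalue of $V'V$. Define
\[
\tau=\trace\big((V'V)^{-1}\big),\qquad
S=\frac{p}{p+\|X\beta\|^2},\qquad
\kappa=\frac{p\,\beta'\Sigma\beta}{\|X\beta\|^2},
\]
with $\kappa=p/n$ if $\beta=0$. Since $\ML\sim N(\beta,(X'X)^{-1})$, we have
$\rho(\ML,\beta,X)=\tau$ for every $\beta$. All our approximations are values
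of the polynomial
\[
F(s,c;x,y)=x(1-cs)^2+y\,c^2s(1-s),\qquad 0\le s\le1,\quad c,x,y\ge0.
\]

\begin{prop}\label{p1}
For every $X$ of rank $p\ge3$, every positive definite $\Sigma$, every $c\ge0$
and every $\beta\in\R^p$,
\begin{equation}\label{point}
\Big|\rho(\hat\beta(c),\beta,X)^{1/2}-F(S,c;\tau,\kappa)^{1/2}\Big|
\le c\sqrt{6/\lambda}.
\end{equation}
Consequently,
\begin{equation}\label{worst}
\Big|\sup_{\beta\in\R^p}\rho(\hat\beta(c),\beta,X)^{1/2}
-\max_{0\le s\le1}F(s,c;\tau,p/\lambda)^{1/2}\Big|
\le c\sqrt{6/\lambda}.
\end{equation}
\end{prop}

The two summands of $F(S,c;\tau,\kappa)$ are the variance and the squared bias
of $(1-cS)\ML$. The coefficient $\kappa$ depends on $\beta$ only through its
direction. For a random design it is close to $p/n$ in any direction chosen in
advance, whereas it equals $p/\lambda$ in the worst direction. This is the only
difference between the two limits in the next section.

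\section{Asymptotic approximations}\label{s3}

Throughout this section we work under the assumptions of \citet{HL}. Let
$(V_{i,j})_{i,j\ge1}$ be i.i.d.\ random variables with an absolutely continuous
distribution, mean zero, variance one and fourth moment $\mu<\infty$. Let $V$
be the upper left $n\times p$ block of this array, and let \eqref{model} hold
with $X=V\Sigma^{1/2}$ independent of $u$. Then $X$ has rank $p$ almost surely,
and we ignore the exceptional null set. Risks are computed conditional on $X$,
so they are random variables. Limits are taken as $n\to\infty$, where
$n\ge p=p(n)\ge3$ and
\[
p/n\to t\in[0,1).
\]
The non-random parameters $\beta$ and $\Sigma$ may vary freely with $n$. We use
the following classical result; see also \citet[Theorem~5.11]{BS}.

\begin{BY}
For an array as above and $p/n\to t\in(0,1)$, the smallest eigenvalue $\lambda$
of $V'V$ satisfies $\lambda/n\to(1-\sqrt t)^2$ almost surely.
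\end{BY}

Write
\[
a=\frac{t}{1-t},\qquad b=\frac{t}{(1-\sqrt t)^2},
\]
so that $t\le a\le b$. For $\delta^2\in[0,\infty]$, the limit functions of
Huber and Leeb are
\[
r(\delta^2,c,t)=F\Big(\frac{t}{t+\delta^2},c;a,t\Big),\qquad
R(\delta^2,c,t)=F\Big(\frac{t}{t+\delta^2},c;a,b\Big),
\]
where $t/(t+\delta^2)$ is read as zero if $t=0$ or $\delta^2=\infty$.

\begin{theorem}\label{t2}
Let $\beta'\Sigma\beta\to\delta^2\in[0,\infty]$. Then
$\rho(\ML,\beta,X)\to t/(1-t)$ in probability and, for every $C>0$,
\[
\sup_{0\le c\le C}\big|\rho(\hat\beta(c),\beta,X)-r(\delta^2,c,t)\big|=o_P(1).
\]
With $\hat\delta^2=\max\{Y'Y/n-1,0\}$, we also have
\[
\sup_{0\le c\le C}\big|r(\hat\delta^2,c,p/n)-r(\delta^2,c,t)\big|=o_P(1).
\]
\end{theorem}

\begin{theorem}\label{t3}
For every $C>0$,
\[
\sup_{0\le c\le C}\Big|\sup_{\beta\in\R^p}\rho(\hat\beta(c),\beta,X)
-\sup_{\delta^2\ge0}R(\delta^2,c,t)\Big|=o_P(1).
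\]
\end{theorem}

The main theorem compares shrinkage with maximum likelihood, first when $\beta$
may be chosen after the design is drawn, and then when it is chosen before.

\begin{theorem}\label{t4}
Let $c_n\ge0$ converge to $c\in[0,\infty)$, and write
\[
D_n(\beta)=\rho(\hat\beta(c_n),\beta,X)-\rho(\ML,\beta,X).
\]
\begin{enumerate}
\item[(i)] If $c\le2$ and $t>[(c-2)/(c+2)]^2$, or if $c>2$ and $t>0$, then
there is an $\epsilon>0$ such that
$\P\big(\sup_{\beta\in\R^p}D_n(\beta)>\epsilon\big)\to1$.
\item[(ii)] For all other pairs $(c,t)$ and every $\epsilon>0$, we have
$\P\big(\sup_{\beta\in\R^p}D_n(\beta)>\epsilon\big)\to0$.
\item[(iii)] If $c\le2$, then
$\sup_{\beta\in\R^p}\P\big(D_n(\beta)>\epsilon\big)\to0$ for every
$t\in[0,1)$ and every $\epsilon>0$.
\end{enumerate}
For the James--Stein estimator, the conclusion of (i) holds if $t>1/9$, that of
(ii) holds if $t\le1/9$, and that of (iii) always holds.
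\end{theorem}

\begin{remark*}
The proof shows that $\sup_\beta D_n(\beta)$ converges in probability to
\[
\Delta(c,t)=\max_{0\le s\le1}F(s,c;a,b)-a,
\]
so every $\epsilon\in(0,\Delta(c,t))$ works in (i). For $c=1$ and $t>1/9$, the
function $F(s,1;a,b)-a=(b-2a)s-(b-a)s^2$ peaks at $s=(3\sqrt t-1)/(4\sqrt t)$,
and
\[
\Delta(1,t)=\frac{t}{1-t}\cdot\frac{(3\sqrt t-1)^2}{8\sqrt t\,(1-\sqrt t)}.
\]
\end{remark*}

\section{Discussion}\label{s4}

The original proof uses Stein's lemma and a moment identity of \citet{Bock} to
express the risk through three inverse moments of non-central chi-square
variables. It finds their limits by a uniform integrability argument with
Poisson tail bounds, and it treats the supremum over $\beta$ separately, along
sequences of near-maximizers. Proposition~\ref{p1} replaces all of these steps.
The limit of $\tau$, originally obtained by integrating $1/x$ against the
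Marchenko--Pastur law, follows here from the same variance bound that gives the
limit of $\kappa$. The final sign conditions all follow from the identity
\eqref{sign}.

The Bai--Yin limit is common to both proofs, and no proof of Theorem~\ref{t3}
can bypass it. Indeed, $F(s,2;x,y)=x+4s(1-s)(y-x)$ has maximum $y$ when
$y\ge x$. As $p/\lambda\ge\tau$, the bound \eqref{worst} gives
\[
\sup_\beta\rho(\hat\beta(2),\beta,X)=\frac p\lambda\,\big(1+O(p^{-1/2})\big)
\]
for every design. For $t>0$, the case $c=2$ of Theorem~\ref{t3} therefore
implies that $\lambda/n\to(1-\sqrt t)^2$ in probability.

The threshold also matches a classical condition. By \citet{Bock}, see also
\citet[Section~2]{Tan}, the estimator $\hat\beta(c)$ is minimax for a given
design if $0\le cp\le2(\tau\lambda-2)$. After division by $\lambda$, the
limiting form of this sufficient condition is $cb\le2a$, which describes
exactly the pairs $(c,t)$ in Theorem~\ref{t4}(ii). We do not use this result.

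\appendix

\section{Technical details for Section~\ref{s2}}

\begin{proof}[\bf Proof of Proposition~\ref{p1}]
Let $Q=\|X\ML\|^2$ and $m=\E Q=p+\|X\beta\|^2$. Replacing $Q$ by $m$ in
$\hat\beta(c)$ gives $\bar\beta=(1-cS)\ML$. The factor $1-cS$ is non-random for
fixed $X$, and $S\|X\beta\|^2/p=1-S$, so
\[
\rho(\bar\beta,\beta,X)=(1-cS)^2\tau+c^2S^2\beta'\Sigma\beta
=F(S,c;\tau,\kappa).
\]
By the definition of $\lambda$,
\begin{equation}\label{ray}
\gamma'\Sigma\gamma\le\|X\gamma\|^2/\lambda\qquad\text{for all }\gamma\in\R^p.
\end{equation}
By the triangle inequality in $L^2$, the square of the left-hand side of
\eqref{point} is at most $\E\|\Sigma^{1/2}(\hat\beta(c)-\bar\beta)\|^2$, and
\eqref{ray} gives
\begin{equation}\label{dist}
\E\big\|\Sigma^{1/2}(\hat\beta(c)-\bar\beta)\big\|^2
\le\frac{c^2p^2}{\lambda}\,\E\Big[Q\Big(\frac1Q-\frac1m\Big)^2\Big]
=\frac{c^2p^2}{\lambda}\Big(\E\frac1Q-\frac1m\Big).
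\end{equation}
The variable $Q$ is chi-square with $p$ degrees of freedom and non-centrality
$m-p$. Its law is thus a mixture of central $\chi^2_{p+2J}$ laws, with $J$
Poisson of mean $(m-p)/2$. Since $\E[1/\chi^2_k]=1/(k-2)$ for $k\ge3$, we get
$\E[1/Q]=\E[1/N]$ for $N=p-2+2J$. Here $N\ge p-2$, $\E N=m-2$ and
$\Var N=2(m-p)$. Hence
\begin{equation}\label{CH}
\begin{split}
\E\frac1Q-\frac1m
&=\frac1{m^2}\,\E\Big[(m-N)+\frac{(m-N)^2}{N}\Big]\\
&\le\frac1{m^2}\Big[2+\frac{4+2(m-p)}{p-2}\Big]=\frac{2}{m(p-2)}.
\end{split}
\end{equation}
Because $m\ge p\ge3$, the right-hand side of \eqref{dist} is at most
$6c^2/\lambda$. This proves \eqref{point}.

The function $F(s,c;x,y)$ is non-decreasing in $y$, and it does not depend on
$y$ at $s=1$, which is the value of $S$ at $\beta=0$. For $\beta\ne0$ we have
$\kappa\le p/\lambda$ by \eqref{ray}, with equality if $\Sigma^{1/2}\beta$ is
an eigenvector of $V'V$ for $\lambda$. Rescaling such a $\beta$ makes $S$ run
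through $(0,1)$. Therefore
$\sup_\beta F(S,c;\tau,\kappa)=\max_{0\le s\le1}F(s,c;\tau,p/\lambda)$, and
\eqref{worst} follows since the bound in \eqref{point} does not depend on
$\beta$.
\end{proof}

\section{Technical details for Section~\ref{s3}}

It remains to find the limits of the coefficients in Proposition~\ref{p1} and
to insert them.

\begin{appxlem}\label{lem}
For all non-random sequences $\beta$ and $\Sigma$, we have $1/\lambda\to0$,
$p/\lambda\to b$, $\kappa\to t$ and $\tau\to a$ in probability.
\end{appxlem}

\begin{proof}
For $t>0$, the first two limits follow from the Bai--Yin theorem. For $t=0$,
enlarge $V$ to $\lfloor n/2\rfloor$ columns. This cannot increase
$\lambda=\min_{\|w\|=1}\|Vw\|^2$, so the same theorem gives $n/\lambda=O_P(1)$,
and both limits follow again.

Let $v$ be a vector of independent copies of $V_{1,1}$, and let $P$ be a
non-random orthogonal projection of rank $k$. Then $\E[v'Pv]=k$. Since
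$\sum_{i,j}P_{i,j}^2=k$ and $\mu\ge1$,
\begin{equation}\label{var}
\E\big[(v'Pv-k)^2\big]
=(\mu-1)\sum_iP_{i,i}^2+2\sum_{i\ne j}P_{i,j}^2\le(\mu+1)k.
\end{equation}

If $\beta=0$, then $\kappa=p/n$. Otherwise $\kappa=p/\|Vw\|^2$, where $w$ is
the unit vector in the direction of $\Sigma^{1/2}\beta$. Apply \eqref{var} to
the stacked rows of $V$ and the rank $n$ projection $I_n\otimes ww'$. This
gives $\|Vw\|^2/n\to1$, and so $\kappa\to t$, in probability.

Finally, let $v_j$ be the $j$-th column of $V$, and let $P_j$ project onto the
orthogonal complement of the other columns. By the partitioned inverse formula,
the $j$-th diagonal entry of $(V'V)^{-1}$ is $1/(v_j'P_jv_j)$. Each diagonal
entry is at most $1/\lambda$, so with $k=n-p+1$,
\[
\Big|\tau-\frac pk\Big|
\le\sum_{j=1}^p\frac{|v_j'P_jv_j-k|}{k\,v_j'P_jv_j}
\le\frac p\lambda\cdot\frac1{pk}\sum_{j=1}^p|v_j'P_jv_j-k|.
\]
The projection $P_j$ is independent of $v_j$ and has rank $k$ almost surely. By
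\eqref{var}, applied conditional on $P_j$, the factor multiplying $p/\lambda$
has expectation at most $\sqrt{(\mu+1)/k}\to0$. As $p/\lambda=O_P(1)$ and
$p/k\to a$, we conclude that $\tau\to a$ in probability.
\end{proof}

\begin{proof}[\bf Proof of Theorems~\ref{t2} and~\ref{t3}]
The function $\sqrt F$ is bounded and uniformly continuous on bounded subsets
of its domain. We may therefore insert the limits from Lemma~\ref{lem} into
Proposition~\ref{p1} and take squares. Uniformly in $c\in[0,C]$, this gives
\begin{align}
\rho(\hat\beta(c),\beta,X)&=F(S,c;a,t)+o_P(1),\label{A}\\
\sup_{\beta\in\R^p}\rho(\hat\beta(c),\beta,X)
&=\max_{0\le s\le1}F(s,c;a,b)+o_P(1),\label{B}
\end{align}
where \eqref{A} holds along every non-random sequence $\beta$. The lemma also
gives $\rho(\ML,\beta,X)=\tau\to a$.

If $t=0$, then $a=b=0$, so $r$, $R$ and the leading terms in \eqref{A} and
\eqref{B} all vanish. Moreover,
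$0\le r(\hat\delta^2,c,p/n)\le\max_sF(s,c;p/(n-p),p/n)\to0$ uniformly in
$c\in[0,C]$. This proves both theorems for $t=0$.

Let $t>0$. As $\delta^2$ runs through $[0,\infty)$, the ratio $t/(t+\delta^2)$
runs through $(0,1]$, so \eqref{B} is Theorem~\ref{t3}. For Theorem~\ref{t2},
put $d=\|X\beta\|/\sqrt n$. Then
$d^2=(p/n)\beta'\Sigma\beta/\kappa\to\delta^2$ in probability. Also
\[
Y'Y/n=(d+G/\sqrt n)^2+(u'u-G^2)/n,
\]
where $G=u'X\beta/\|X\beta\|$ is standard normal (take $G=0$ if $\beta=0$).
Hence $\hat\delta^2\to\delta^2$ in probability, including when
$\delta^2=\infty$. Thus $S=p/(p+nd^2)$ and $p/(p+n\hat\delta^2)$ both converge
in probability to $t/(t+\delta^2)$. The two displays in Theorem~\ref{t2} now
follow from \eqref{A} and the uniform continuity of $F$ on bounded sets.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t4}]
By \eqref{A}, \eqref{B}, $\tau\to a$ and $c_n\to c$, we have
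\[
\sup_\beta D_n(\beta)=\Delta(c,t)+o_P(1)
\qquad\text{and}\qquad
D_n(\beta)=F(S,c;a,t)-a+o_P(1),
\]
the latter along every non-random sequence $\beta$. Expanding $F$ shows that
\begin{equation}\label{sign}
F(s,c;a,y)-a=cs\,\big[\,s\,(ca-2a)+(1-s)(cy-2a)\,\big].
\end{equation}

Take $y=b\ge a$. If $cb>2a$, then \eqref{sign} is positive for small $s>0$, so
$\Delta(c,t)>0$. If $cb\le2a$, then both terms in the bracket are non-positive,
and \eqref{sign} vanishes at $s=0$, so $\Delta(c,t)=0$. Now $a=b=0$ for $t=0$,
and $b/a=(1+\sqrt t)/(1-\sqrt t)$ for $t>0$. Hence
\[
cb>2a\quad\Longleftrightarrow\quad
t>0\ \text{ and }\ \sqrt t>\frac{2-c}{2+c}.
\]
This proves (i) and (ii).

Next take $y=t\le a$ and $c\le2$. Both terms in the bracket are again
non-positive, so $\P(D_n(\beta)>\epsilon)\to0$ along every non-random sequence
$\beta$. Choosing $\beta$ so that this probability is within $1/n$ of its
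supremum proves (iii).

For the James--Stein estimator, $c_n=(p-2)/p$. If $t>0$, then $c_n\to1$ and the
threshold is $t=1/9$. If $t=0$, then $c_n$ need not converge, but \eqref{B}
with $C=1$ and $\tau\to0$ give $\sup_\beta|D_n(\beta)|=o_P(1)$. This implies
the conclusions of (ii) and (iii).
\end{proof}

\end{document}
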